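# Prescribed linear convergence curves for the iterative soft thresholding algorithm with two alternating step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Hu, Li and Yao proved that the iterative soft thresholding algorithm (ISTA) with variable step sizes converges Q-linearly under an orthogonal sparsity pattern. We prove a converse. Given $0<a<b<1$, we construct a finite-dimensional $\ell_1$ regularized least square problem with an invertible matrix $K$, and two admissible step sizes to be used alternately. Every positive sequence with successive ratios in $[a,b]$ is then, up to constant factors, the error sequence of ISTA from a suitable initial point. For $0\le\theta<1$, such an example exists with both step sizes at most $(1+\theta)/\|K\|^2$ if and only if $b^2<\theta$. The necessity follows from a rigidity theorem, valid in finite or infinite dimension without injectivity or strict complementarity. For $p$-periodic step sizes under the same bound, it shows that an error sequence whose upper root rate exceeds $\theta^{1/p}$ is comparable to one of finitely many geometric sequences.

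**Keywords:** Iterative soft thresholding algorithm; Linear convergence; Prescribed convergence curves; Variable step sizes; Sparsity pattern

**Mathematics Subject Classification:** 65K05, 90C25, 65J22

## 1 Introduction

Write $l_N^2$ for $\mathbb R^N$ if $N<\infty$ and for $l^2$ if $N=\infty$. Given a bounded linear operator $K$ from $l_N^2$ to a Hilbert space $H$, a vector $h\in H$ and weights $\omega_k\ge\underline\omega>0$, we study the problem

$$\min_{u\in l_N^2}\ \frac12\|Ku-h\|^2+\sum_{k=1}^N\omega_k|u_k|. \tag{1.1}$$

Its solution set is denoted by $S$. A standard method for (1.1) is the ISTA [5].

**Algorithm 1.** From $u^0\in l_N^2$ and step sizes $s_n>0$, compute
$$u^{n+1}:=\mathbf S_{s_n\omega}\big(u^n-s_nK^*(Ku^n-h)\big),\qquad n\ge0,$$
where $(\mathbf S_{s\omega}(v))_k:=\operatorname{sign}(v_k)(|v_k|-s\omega_k)_+$.

Throughout, the step sizes and the initial point are required to satisfy

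$$0<\underline s\le s_n\le\overline s<\frac{2}{\|K\|^2}\qquad\text{and}\qquad\sum_{k=1}^N\omega_k|u_k^0|<\infty. \tag{1.2}$$

Then $\{u^n\}$ converges in norm to some $u^*\in S$; see [14, Theorem 1.3]. Since $Ku^*$ is the same for all solutions, so are

$$v^*:=-K^*(Ku^*-h)\qquad\text{and}\qquad J:=\{k:|v_k^*|=\omega_k\}.$$

The set $J$ is finite. For an index set $I$, let $E_I$ be the space of vectors supported in $I$, and let $K|_I$ be the restriction of $K$ to $E_I$. Linear convergence has been established under each of the following conditions.

- $J$-basis injectivity ($J$-BI) [4, 8]: $K|_J$ is injective.
- Strict sparsity pattern (SSP), or strict complementarity [4, 8]: $\operatorname{supp}(u^*)=J$.
- Orthogonal sparsity pattern (OSP) [14]: for some $I$ with $J\setminus\operatorname{supp}(u^*)\subseteq I\subseteq J$, the operator $K|_I$ is injective and $K(E_I)\perp K(E_{J\setminus I})$.

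Each of the first two conditions implies the third. Zhang, Hu, Li and Yao [14, Theorem 1.3] showed that (1.2) and the OSP yield $\lambda\in(0,1)$ and $M\in\mathbb N$ with

$$\|u^{n+1}-u^*\|\le\lambda\|u^n-u^*\|\qquad\text{for all }n>M. \tag{1.3}$$

In several settings, such conditions are now known to be unnecessary. Unconditional R-linear convergence was proved in [3] for finite dimension, and in [6] for Hilbert spaces and a constant step size. Unconditional Q-linear convergence in finite dimension was proved in [1]. All these results are upper bounds on the error.

We ask whether the conclusion (1.3) can be improved. Under the SSP it can, because the iteration eventually becomes linear and can be analysed spectrally [4, 11, 13]. With periodic step sizes, an error that never vanishes is then comparable to a geometric sequence determined by an eigenvalue. One might hope for a similar description under the OSP, or at least for the existence of an asymptotic rate. The following notion expresses the failure of any such description.

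**Definition 1.1.** Let $0<a<b<1$. An *$[a,b]$-curve* is a sequence $\{r_n\}$ with $r_0=1$ and $ar_n\le r_{n+1}\le br_n$ for all $n$. For a fixed problem (1.1) and fixed step sizes, Algorithm 1 is *$[a,b]$-universal* if there is $C\ge1$ such that, for every $[a,b]$-curve, some initial point produces iterates $u^n\to u^*$ with

$$C^{-1}r_n\le\|u^n-u^*\|\le Cr_n\qquad\text{for all }n\ge0. \tag{1.4}$$

**Remark 1.2.** For periodic step sizes, Lemma 2.2 below gives three restrictions.

(i) If the SSP holds at $u^*$, then (1.4) forces $\{r_n\}$ to be comparable to a geometric sequence.

(ii) With a constant step size, Algorithm 1 is never $[a,b]$-universal. Thus two alternating step sizes form the first case of interest.

(iii) No positive sequence with $r_{n+1}/r_n\to0$ satisfies (1.4). Thus the lower bound on the ratios cannot be dropped.

Our main result determines exactly when two alternating step sizes allow universality.

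**Theorem 1.3.** *Let $0<a<b<1$ and $0\le\theta<1$. The following assertions are equivalent.*

(a) *$b^2<\theta$.*

(b) *There are a problem (1.1) and $2$-periodic step sizes with $0<s_n\|K\|^2\le1+\theta$ for which Algorithm 1 is $[a,b]$-universal.*

*If (a) holds, one can take $N<\infty$, $\omega_k\equiv1$, a square matrix $K$ with $\|K^*K-\mathrm{Id}\|\le\theta$, and step sizes $s,1,s,1,\dots$ with $s\in(0,1)$. In particular, $K$ is invertible and the OSP holds.*

The implication (b)$\Rightarrow$(a) comes from the next theorem, which needs neither the OSP nor periodicity. Let $\Lambda$ be the finite set of all eigenvalues of the operators $(K|_I)^*K|_I$ with $\emptyset\ne I\subseteq J$, and put
$$\Pi_n(\nu):=\prod_{k=0}^{n-1}(1-s_k\nu).$$

**Theorem 1.4.** *Let $\{u^n\}$ be generated by Algorithm 1 under (1.2), with limit $u^*$. Let $\theta\in[0,1)$ satisfy $\overline s\|K\|^2\le1+\theta$, and set $\nu_*:=(1-\theta)/\overline s$. Then one of the following holds.*

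(a) *$\|u^n-u^*\|=O(\Pi_n(\nu))$ for every $\nu\in(0,\nu_*)$.*

(b) *For some $\mu\in\Lambda\cap(0,\nu_*)$, the vectors $(u^n-u^*)/\Pi_n(\mu)$ converge to a nonzero limit.*

*In particular, (b) holds if the step sizes are $p$-periodic with maximum $\overline s$ and $\limsup_n\|u^n-u^*\|^{1/n}>\theta^{1/p}$.*

Taking $\theta\in(b^2,1)$ in Theorem 1.3 gives a converse of (1.3).

**Corollary 1.5.** *Let $\{r_n\}$ be a positive sequence with $\inf_n r_{n+1}/r_n>0$ and $\sup_n r_{n+1}/r_n<1$. Then (1.4) holds, with some $C$, for a run of Algorithm 1 on a finite-dimensional problem with invertible $K$, using two alternating step sizes that satisfy (1.2).*

The closest result of this kind known to us is that of Greenbaum, Pták and Strakoš [7]. They prescribe a finite residual curve for GMRES by choosing a matrix adapted to that curve. Here the curves are infinite, and one problem with one pair of step sizes produces all $[a,b]$-curves. Our construction has large dimension, degenerate data and specially chosen initial points, so it does not describe typical runs. We prove that the threshold $\theta^{1/p}$ is sharp only for $p=2$.

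Section 2 contains the proofs. Section 3 gives one example in Euclidean space and one in $l^2$.

## 2 Proofs of Theorems 1.3 and 1.4

We write $P_{\mathcal C}$ for the metric projection onto $\mathcal C$, $e_k$ for the unit vectors and $\mathbf 1$ for a vector of ones. Positive parts and inequalities of vectors and matrices are understood entrywise.

The first three lemmas concern an arbitrary run of Algorithm 1 under (1.2). Put
$$x^n:=u^n-u^*,\qquad Q_I:=(K|_I)^*K|_I,\qquad Q:=Q_J,$$
and define the closed convex cone
$$\mathcal C:=\{x\in E_J:\ v_k^*x_k\ge0\ \text{ for all }k\in J\setminus\operatorname{supp}(u^*)\}.$$

**Lemma 2.1.** *There is $n_0$ such that, for all $n\ge n_0$,*
$$x^n\in\mathcal C,\qquad x^{n+1}=P_{\mathcal C}(x^n-s_nQx^n),\qquad\|x^{n+1}\|\le\|x^n\|.$$

*Proof.* By [14, Lemma 2.4], which assumes only (1.2), we have $x^n\in E_J$ for all large $n$. Put $\xi^n:=x^n-s_nQx^n$, so that $\xi^n\to0$.

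Let $k\in J$, and assume by symmetry that $v_k^*=\omega_k$. The optimality condition gives $u_k^*\ge0$. The number being thresholded in coordinate $k$ is $u_k^*+\xi_k^n+s_n\omega_k$, so $u_k^{n+1}=(u_k^*+\xi_k^n)_+$ for large $n$. Eventually, therefore, $x_k^{n+1}=\xi_k^n$ if $u_k^*>0$, and $x_k^{n+1}=(\xi_k^n)_+$ if $u_k^*=0$. Since $J$ is finite, the first two assertions follow. The third follows from $\|\mathrm{Id}-s_nQ\|\le1$. □

We will use the following properties of $y=P_{\mathcal C}(\xi)$:

$$\langle\xi,y\rangle=\|y\|^2,\qquad\langle\xi,x\rangle\le\langle y,x\rangle\ \text{ for }x\in\mathcal C,\qquad y=P_{E_{\operatorname{supp}(y)}}(\xi). \tag{2.1}$$

**Lemma 2.2.** *Suppose that the step sizes are $p$-periodic and that $x^n\ne0$ for all $n$.*

(a) *If the SSP holds at $u^*$, then $\|x^n\|$ is bounded above and below by positive multiples of $\lambda^n$ for some $\lambda>0$.*

(b) *If $p=1$, then $\|x^{n+1}\|/\|x^n\|$ converges, and hence so does $\|x^n\|^{1/n}$.*

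(c) *The ratio $\|x^{n+1}\|/\|x^n\|$ does not tend to $0$.*

*Proof.* (a) Here $\mathcal C=E_J$, so $x^{n_0+jp}=\Pi_p(Q)^jx^{n_0}$. Diagonalize $Q$, and use the monotonicity of $\|x^n\|$ for the remaining indices.

(b) Let $T:=\mathrm{Id}-s_0Q$. For $n\ge n_0$, (2.1) gives
$$\|x^{n+1}\|^2=\langle Tx^n,x^{n+1}\rangle=\langle x^n,Tx^{n+1}\rangle\le\|x^n\|\,\|x^{n+2}\|.$$
Thus the ratio is eventually nondecreasing and at most $1$.

(c) Put $d:=|J|^2$. For $n\ge n_0$ and $0\le j\le d$, we have $x^{n+j}=B_jx^n$, where $B_j$ is a product of $j$ matrices of the form $P_{E_I}(\mathrm{Id}-s_iQ)$. Only finitely many tuples $(B_0,\dots,B_d)$ occur. In each tuple, the $d+1$ matrices $B_j^TB_j$ are linearly dependent. Hence
$$\sum_{j=0}^dc_j\|x^{n+j}\|^2=0$$
for a nonzero vector $(c_j)$ taken from a finite list. If the ratio tended to $0$, the first nonzero term would dominate this sum for large $n$, which is a contradiction. □

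The next inequality is the usual descent estimate when $\nu=0$. With $\nu$ equal to the Rayleigh quotient of $x^n$, it gives a monotonicity of the kind familiar from power methods; compare [9]. Define $\Phi_\nu(x):=\langle Qx,x\rangle-\nu\|x\|^2$.

**Lemma 2.3.** *For $n\ge n_0$ and $\nu\in\mathbb R$,*

$$\Phi_\nu(x^{n+1})+\Big(\frac2{s_n}-\|K\|^2-\nu\Big)\|x^{n+1}-(1-s_n\nu)x^n\|^2\le(1-s_n\nu)^2\,\Phi_\nu(x^n). \tag{2.2}$$

*Proof.* Write $x:=x^n$, $y:=x^{n+1}$, $T:=\mathrm{Id}-s_nQ$ and $\vartheta:=1-s_n\nu$. By (2.1), we have $\langle Tx,y\rangle=\|y\|^2$ and $\langle x,y\rangle\ge\langle Tx,x\rangle$. Therefore

$$\begin{aligned}
\langle(T+\vartheta\,\mathrm{Id})(y-\vartheta x),y-\vartheta x\rangle
&=\langle Ty,y\rangle-\vartheta\|y\|^2-2\vartheta^2\langle x,y\rangle+\vartheta^2\langle Tx,x\rangle+\vartheta^3\|x\|^2\\
&\le\langle Ty,y\rangle-\vartheta\|y\|^2-\vartheta^2\big(\langle Tx,x\rangle-\vartheta\|x\|^2\big)\\
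&=s_n\big(\vartheta^2\Phi_\nu(x)-\Phi_\nu(y)\big).
\end{aligned}$$

The left side is at least $(2-s_n\|K\|^2-s_n\nu)\|y-\vartheta x\|^2$. Dividing by $s_n$ gives (2.2). □

The next three lemmas provide the construction. Call a square matrix $A$ a *$(\rho,\delta)$-matrix* if

$$0\le A_{jj}\le\rho\qquad\text{and}\qquad\sum_{i\ne j}\big(|A_{ij}|+|A_{ji}|\big)\le\delta\qquad\text{for every }j.$$

Put $F_A(z):=(Az)_+$. Although $K^*K$ is symmetric, we show that two ISTA steps can reproduce $F_A$ for a nonsymmetric $A$. The short step activates auxiliary coordinates. During the long step, these coordinates cancel the unwanted interactions and return to zero. It is essential that $\delta$ does not depend on the order of $A$.

**Lemma 2.4.** *Let $0<\rho<\theta<1$. There are $s,\delta\in(0,1)$ with the following property. For every $(\rho,\delta)$-matrix $A$, of any order $m$, there is a problem (1.1) with*
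$$N<\infty,\qquad H=\mathbb R^N,\qquad\omega_k\equiv1,\qquad\|K^*K-\mathrm{Id}\|\le\theta,\qquad S=\{0\},$$
*such that each $z\in\mathbb R_+^m$ with $\|z\|\le1$ admits a run with step sizes $s,1,s,1,\dots$ satisfying*

$$\|u^{2n}\|=\|F_A^n(z)\|\qquad\text{and}\qquad\|u^{n+1}\|\le\|u^n\|\qquad\text{for all }n\ge0. \tag{2.3}$$

*Proof.* **Step 1: parameters.** For $t\in(0,\frac1{10}]$, put $\gamma:=(1-12t^2)^{-1}$ and $\gamma':=(1-8t^2)^{-1}$. Fix $t$ so small that

$$8t+\gamma(1+t)\rho<\theta, \tag{2.4}$$

and let $s:=t/(1+t)$. In this proof, the constants in $O(\cdot)$ depend only on $t$. Define

$$D:=4t\begin{pmatrix}1&0&0\\0&2&0\\0&0&1\end{pmatrix},\qquad\Gamma:=\begin{pmatrix}0&\gamma&0\\\gamma&0&0\\0&0&\gamma'\end{pmatrix}.$$

Direct calculation gives

$$\mathbf 1^T(\Gamma-tD\Gamma-t\Gamma D)=\mathbf 1^T,\qquad\mathbf 1^T(\mathrm{Id}-tD)D\ge3t\,\mathbf 1^T,\qquad\mathbf 1^T\Gamma^2\le2\cdot\mathbf 1^T. \tag{2.5}$$

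Since $\gamma\ne\gamma'$, the vectors $\mathbf 1$, $D\mathbf 1$ and $\Gamma\mathbf 1$ are linearly independent. Hence there is $\chi\in\mathbb R^3$, depending only on $t$, with

$$\mathbf 1^T\chi=1,\qquad\mathbf 1^T(\mathrm{Id}-tD)\chi=0,\qquad\mathbf 1^T\Gamma\chi=0. \tag{2.6}$$

Given $A$, define a symmetric nonnegative matrix $G$ by
$$G_{jj}:=(1+t)A_{jj},\qquad G_{ij}:=(1+t)\big(|A_{ij}|+|A_{ji}|\big)\quad(i\ne j).$$
Let $B:=G-(1+t)A$, and let $U$ be the off-diagonal part of $G^2$. Both matrices are nonnegative and have zero diagonal.

The row and column sums of $B$ and $U$ are $O(\delta)$. For $U$, this follows from $U\le G_dG_o+G_oG_d+G_o^2$, where $G_d$ and $G_o$ are the diagonal and off-diagonal parts of $G$. Moreover, $\|G\|\le(1+t)(\rho+\delta)$, which is at most $1$ for small $\delta$.

**Step 2: a symmetric matrix.** The main variables are two matrices $X,Y\in\mathbb R^{m\times3}$, with the Frobenius norm. The operator
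$$W_0(X,Y):=(GY\Gamma-XD,\ GX\Gamma-YD)$$
is self-adjoint, and $\|W_0\|\le8t+\gamma\|G\|$. For each ordered pair $i\ne j$, consider the linear forms

$$\begin{aligned}
\ell_{ij}(X,Y)&:=\sqrt{B_{ji}/t}\ \big((X\chi)_i-(Y\mathbf 1)_j\big),\\
\ell'_{ij}(X,Y)&:=\sqrt{2U_{ji}}\ \big((X\chi)_i-(X\mathbf 1)_j\big),
\end{aligned}$$

together with their mirror images $\ell_{ij}(Y,X)$ and $\ell'_{ij}(Y,X)$. Let $V(X,Y)\in\mathbb R^{4m(m-1)}$ list all these forms. With $X_i$ and $Y_i$ denoting rows,

$$\|V(X,Y)\|^2\le O(1)\sum_{i\ne j}(B_{ji}+U_{ji})\big(\|X_i\|^2+\|Y_i\|^2+\|X_j\|^2+\|Y_j\|^2\big).$$

Thus $\|V\|^2=O(\delta)$. Introduce one auxiliary coordinate for each form, put $N:=6m+4m(m-1)$, and define on $\mathbb R^N$

$$W:=\begin{pmatrix}W_0&V^T\\V&0\end{pmatrix}.$$

By (2.4), we have $\|W\|\le\|W_0\|+\|V\|\le\theta$ once $\delta$ is small, independently of $m$ and $A$.

**Step 3: two iterations.** For $z\ge0$, put $\iota_0z:=(z\mathbf 1^T,0,0)$ and $\iota_1z:=(0,z\mathbf 1^T,0)$. We claim that

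$$\big(W(\iota_kz+tW\iota_kz)_+\big)_+=(1+t)\,\iota_{1-k}F_A(z),\qquad k=0,1. \tag{2.7}$$

By the symmetry between $X$ and $Y$, it suffices to treat $k=0$. The vector $(\iota_0z+tW\iota_0z)_+$ has main part
$$X'=z\mathbf 1^T(\mathrm{Id}-tD)\ge0,\qquad Y'=tGz\mathbf 1^T\Gamma\ge0.$$
Its auxiliary coordinates are $\sqrt{tB_{ji}}\,z_i$ for $\ell_{ij}$, and $t\sqrt{2U_{ji}}\,(z_i-3z_j)_+$ for $\ell'_{ij}$. Those for the mirror images are zero. We apply $W$ to this vector and examine the three blocks.

By (2.6), we have $X'\chi=Y'\chi=0$. Hence the auxiliary block $V(X',Y')$ is nonpositive.

By (2.5), the $Y$-block equals
$$GX'\Gamma-Y'D-Bz\mathbf 1^T=(G-B)z\mathbf 1^T=(1+t)Az\mathbf 1^T.$$

Each entry in row $j$ of the $X$-block is the sum of three contributions.

- The term $GY'\Gamma-X'D$ contributes at most $2t(G^2z)_j-3tz_j\le2t(Uz)_j-tz_j$, by (2.5) and $\|G\|\le1$.
- The forms $\ell_{ji}$ and $\ell'_{ji}$ contribute at most $\|\chi\|\sum_i(B_{ij}+2tU_{ij})z_j=O(\delta)z_j$.
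- The forms $\ell'_{ij}$ contribute $-2t\sum_iU_{ji}(z_i-3z_j)_+\le-2t(Uz)_j+O(\delta)z_j$.

The sum is at most $(-t+O(\delta))z_j$, which is nonpositive for small $\delta$. Taking positive parts proves (2.7).

**Step 4: the problem.** Set $K:=(\mathrm{Id}-W)^{1/2}$, $h:=K^{-1}\mathbf 1$ and $\omega_k\equiv1$. Since $K^*h=\mathbf 1$ and $K$ is invertible, $S=\{0\}$.

Suppose that $u^n\ge0$ and $\|u^n\|\le1$. Every entry of $\xi:=u^n-s_nK^*Ku^n$ is then at least $-2s_n$, so
$$u^{n+1}=\mathbf S_{s_n\omega}(\xi+s_n\mathbf 1)=\xi_+.$$
In particular, $u^{n+1}\ge0$ and $\|u^{n+1}\|\le\|u^n\|$. Finally,
$$\mathrm{Id}-sK^*K=\frac{\mathrm{Id}+tW}{1+t},\qquad\mathrm{Id}-K^*K=W.$$
Thus (2.7) gives (2.3) for $u^0:=\iota_0z/\sqrt3$. □

Next we build a chain along which a signal decays slowly for a long time and then leaves completely. The signal passes from one coordinate to the next by many small rotations, a device reminiscent of Berg's gradual exchange technique [2].

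**Lemma 2.5.** *Let $0<\beta<\rho<1$, $\delta>0$ and $g_*>0$. There are a $(\rho,\delta)$-matrix $A_0$ of some order $l\ge2$ with zero last column, an integer $T\ge1$ and a number $g\ge g_*\beta^T$ such that*
$$F_{A_0}^T(e_1)=g\,e_l\qquad\text{and}\qquad\big(F_{A_0}^n(e_1)\big)_l=0\quad\text{for }0\le n<T.$$

*Proof.* Choose an integer $q$ so large that $\phi:=\pi/(4q)$ and $\varepsilon:=\sqrt\phi$ satisfy

$$\varepsilon\le\min\{1/2,\ \delta/12\}\qquad\text{and}\qquad\varepsilon(\rho/\beta)^{2q}\ge2. \tag{2.8}$$

Let $L:=L_1+L_2+1$, where $L_1$ and $L_2$ will be chosen below. Put $q_k:=2q$ for $1\le k\le L_1$, and $q_k:=3q$ for $L_1<k<L$. Write $f_k(n):=\sin(n\phi)/\sin(q_k\phi)$. Starting with $\rho_1:=\rho$, define for $1\le k<L$

$$\mu_k:=\frac{\rho_k}{f_k(q_k-1)},\qquad\rho_{k+1}:=\mu_kf_k(q_k+1),\qquad\sigma_k:=\varepsilon\mu_kf_k(1),\qquad\tau_k:=\frac{\mu_kf_k(1)}{\varepsilon}.$$

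The quotient $\rho_{k+1}/\rho_k$ equals $1$ for $k\le L_1$, and equals $(1-\tan\phi)/(1+\tan\phi)\in(0,1)$ afterwards. We can therefore fix $L_2$, independently of $L_1$, so that $\rho_L\le\sin\phi$. Set
$$l:=L+2,\qquad\sigma_L=\sigma_{L+1}=\tau_L:=\rho_L,\qquad\rho_{L+1}=\rho_{L+2}=\tau_{L+1}:=0.$$
Define $A_0$ by

$$(A_0z)_k:=\rho_kz_k+\sigma_{k-1}z_{k-1}-\tau_kz_{k+1}-\varepsilon z_{k-2},\qquad1\le k\le l,$$

omitting the terms whose coordinate index lies outside $\{1,\dots,l\}$.

Since $\sin((q_k-1)\phi)\ge1/\sqrt2$, we have $0\le\sigma_k\le\sin\phi\le\varepsilon$ and $0\le\tau_k\le2\varepsilon$. Each row and each column has at most three nonzero off-diagonal entries. Thus $A_0$ is a $(\rho,\delta)$-matrix, and its last column is zero.

We claim that, for $k<L$ and $0\le n\le q_k$,

$$F_{A_0}^n(e_k)=\mu_k^n\big(f_k(q_k-n)\,e_k+\varepsilon f_k(n)\,e_{k+1}\big). \tag{2.9}$$

This is clear for $n=0$. Assume it for some $n<q_k$. Coordinates $k$ and $k+1$ of the next iterate have the asserted nonnegative values, by the trigonometric identities

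$$\begin{aligned}
f_k(q_k-1)f_k(q_k-n)-f_k(1)f_k(n)&=f_k(q_k-n-1),\\
f_k(1)f_k(q_k-n)+f_k(q_k+1)f_k(n)&=f_k(n+1).
\end{aligned}$$

Before the positive part is taken, coordinate $k+2$ equals
$$\varepsilon\mu_k^n\big(\sigma_{k+1}f_k(n)-f_k(q_k-n)\big).$$
This is nonpositive because $\sigma_{k+1}\le\sin\phi\le\sin((q_k-n)\phi)$. All other coordinates receive only nonpositive terms. This proves (2.9).

In particular, $e_k$ is carried to $\varepsilon\mu_k^{q_k}e_{k+1}$ in $q_k$ steps. At the end of the chain, the inequality $\rho_L\le\varepsilon$ gives
$$e_L\ \mapsto\ \rho_L(e_L+e_{L+1})\ \mapsto\ \rho_L^2e_{L+1}\ \mapsto\ \rho_L^3e_l.$$
Hence the orbit of $e_1$ has the required form, with
$$T:=3+\sum_{k<L}q_k,\qquad g:=\rho_L^3\prod_{k<L}\varepsilon\mu_k^{q_k}.$$

For $k\le L_1$ we have $\mu_k=\rho/\cos\phi\ge\rho$. By (2.8), it follows that $g/\beta^T\ge c\,2^{L_1}$, where $c>0$ does not depend on $L_1$. It remains to take $L_1$ large. □

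We now let the ternary digits of the initial point choose between this slow chain and a fast route. Storing a sequence of symbols in a Cantor set is a standard device for recurrent networks [12].

**Lemma 2.6.** *Let $0<a<b$, $b^2<\rho<1$ and $0<\delta<1$. There are a $(\rho,\delta)$-matrix $A$, integers $T_1\ge T_0\ge1$ and numbers $0<g_0\le a^{2T_0}$ and $g_1\ge b^{2T_1}$ such that $\zeta(\xi):=(1-\xi)e_1+\xi e_2$ satisfies*

$$\begin{aligned}
F_A^{T_0}(\zeta(\xi))&=g_0\,\zeta(3\xi)&&\text{for }\xi\in[0,\tfrac13],\\
F_A^{T_1}(\zeta(\xi))&=g_1\,\zeta(3\xi-2)&&\text{for }\xi\in[\tfrac23,1].
\end{aligned} \tag{2.10}$$

*Proof.* Put $\kappa:=\delta/12$ and $\eta:=\kappa a^4$. Apply Lemma 2.5 with $\beta=b^2$, $g_*=\kappa^{-2}$ and $\delta/2$ in place of $\delta$. On vectors $(v,w,x_1,x_2,y^1,y^2)\in\mathbb R^4\times\mathbb R^l\times\mathbb R^l$, let $F_A$ be the map

$$\begin{aligned}
v^+&=\kappa\,(x_2+3y_l^1-3y_l^2)_+,&\qquad x_i^+&=\eta\,(v-iw)_+,\\
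w^+&=\kappa\,(3x_1-3x_2+y_l^2)_+,&(y^i)^+&=\big(A_0y^i+\kappa(w-iv)e_1\big)_+,
\end{aligned}$$

where $i=1,2$. For each of the first four coordinates, the absolute off-diagonal row and column sums total at most $12\kappa$. For every other coordinate, they total at most $\delta/2+4\kappa$. Thus $A$ is a $(\rho,\delta)$-matrix.

Start from $\zeta(\xi)$. If $\xi\le\frac13$, one step gives $(x_1,x_2)=\eta(1-2\xi,1-3\xi)$, with all other coordinates zero. The second step gives $\kappa\eta\,\zeta(3\xi)$.

If $\xi\ge\frac23$, one step gives $y^1=\kappa(2\xi-1)e_1$ and $y^2=\kappa(3\xi-2)e_1$, with all other coordinates zero. During the next $T$ steps the first four coordinates stay zero, and $e_1$ is carried to $ge_l$ in both chains. One more step gives $\kappa^2g\,\zeta(3\xi-2)$, since $A_0e_l=0$.

The assertion follows with $T_0:=2$, $g_0:=\kappa\eta$, $T_1:=T+2$ and $g_1:=\kappa^2g$. □

We can now prove the two theorems, beginning with rigidity.

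*Proof of Theorem 1.4.* Suppose that (a) fails, so that $\|x^n\|/\Pi_n(\nu)$ is unbounded for some $\nu\in(0,\nu_*)$. Then $x^n\ne0$ for all $n$. For $n\ge n_0$, put
$$\hat x^n:=\frac{x^n}{\|x^n\|},\qquad R_n:=\langle Q\hat x^n,\hat x^n\rangle,\qquad d_n:=\frac{\|x^{n+1}-(1-s_nR_n)x^n\|}{\|x^{n+1}\|}.$$

Note that $2/s_n-\|K\|^2\ge\nu_*$. Iterating (2.2) gives $\Phi_\nu(x^n)\le c\,\Pi_n(\nu)^2$ for some $c>0$, that is,
$$R_n\le\nu+c\,\frac{\Pi_n(\nu)^2}{\|x^n\|^2}.$$
Hence $R_{n_1}<\nu_*$ for some $n_1\ge n_0$.

Now apply (2.2) with $R_n$ in place of $\nu$. Its right side vanishes, and we obtain $R_n-R_{n+1}\ge(\nu_*-R_n)d_n^2$. By induction,

$$R_n-R_{n+1}\ge(\nu_*-R_{n_1})\,d_n^2\qquad\text{for all }n\ge n_1. \tag{2.11}$$

Thus $R_n$ decreases to some $\mu\in[0,\nu_*)$, and $1-s_nR_n\ge1-\overline sR_{n_1}>0$ for $n\ge n_1$.

Let $I:=\operatorname{supp}(x^{n+1})$. By (2.1) and the definition of $d_n$,
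$$x^{n+1}=P_{E_I}(\mathrm{Id}-s_nQ)x^n,\qquad\Big\|\frac{(1-s_nR_n)x^n}{\|x^{n+1}\|}-\hat x^{n+1}\Big\|=d_n.$$
Apply the operator $P_{E_I}(\mathrm{Id}-s_nQ)$, which has norm at most $1$, to the vector inside the last norm. This yields

$$\|Q_I\hat x^{n+1}-R_n\hat x^{n+1}\|\le d_n/\underline s. \tag{2.12}$$

We next use the Kato–Temple argument [10]. Let $\alpha$ be the largest element of $\Lambda$ not exceeding $\mu$. It exists because every $R_n$ is at least the smallest eigenvalue of $Q$. Choose $\beta>\mu$ with $(\alpha,\beta)\cap\Lambda=\emptyset$. Then $(Q_I-\alpha\,\mathrm{Id})(Q_I-\beta\,\mathrm{Id})$ is positive semidefinite. Evaluating its quadratic form at $\hat x^{n+1}$ gives

$$(R_{n+1}-\alpha)(\beta-R_{n+1})\le\|Q_I\hat x^{n+1}-R_{n+1}\hat x^{n+1}\|^2\le\|Q_I\hat x^{n+1}-R_n\hat x^{n+1}\|^2.$$

By (2.11) and (2.12), the right side is $O(R_n-R_{n+1})$. Letting $n\to\infty$ shows that $\mu=\alpha\in\Lambda$. The same inequality then gives $R_{n+1}-\mu=O(R_n-R_{n+1})$. Consequently $R_n-\mu$ decays geometrically, and so does $d_n$, by (2.11).

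Put $w^n:=x^n/\Pi_n(\mu)$. Since $\|x^{n+1}\|\le\|x^n\|$, we have for $n\ge n_1$
$$\|w^{n+1}-w^n\|\le\frac{d_n+\overline s(R_n-\mu)}{1-\overline s\mu}\,\|w^n\|.$$
The coefficients on the right are summable and $w^n\ne0$. Hence $w^n$ converges to a nonzero vector. As $x^n\to0$, we must have $\mu>0$. This proves (b).

Finally, let the step sizes be $p$-periodic with maximum $\overline s$. Letting $\nu\uparrow\nu_*$ in (a) gives

$$\limsup_{n\to\infty}\|x^n\|^{1/n}\le\Pi_p(\nu_*)^{1/p}\le(1-\overline s\nu_*)^{1/p}=\theta^{1/p}. \tag{2.13}$$

This proves the last assertion. □

*Proof of Theorem 1.3.* (b)$\Rightarrow$(a). Let $\underline s$ and $\overline s$ be the smaller and the larger step size. For each $\lambda\in[a,b]$, some run satisfies (1.4) with $r_n=\lambda^n$. By Theorem 1.4 and (2.13), either $\lambda^2\le\Pi_2(\nu_*)$, or $\lambda^2$ lies in the finite set $\{\Pi_2(\mu):\mu\in\Lambda\}$. Since $a<b$, it follows that
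$$b^2\le\Pi_2(\nu_*)=\theta\big(1-(1-\theta)\underline s/\overline s\big).$$
Hence $\theta>0$ and $b^2<\theta$.

(a)$\Rightarrow$(b). Choose $\rho\in(b^2,\theta)$. Take $s$ and $\delta$ from Lemma 2.4, take $A$ from Lemma 2.6, and consider the problem that Lemma 2.4 associates with $A$. These choices depend only on $a$, $b$ and $\theta$.

Let $\{r_n\}$ be an $[a,b]$-curve. Starting from $m_0:=0$ and $c_0:=1$, define

$$\epsilon_j:=\begin{cases}0,&c_j\ge r_{m_j},\\1,&c_j<r_{m_j},\end{cases}\qquad m_{j+1}:=m_j+2T_{\epsilon_j},\qquad c_{j+1}:=g_{\epsilon_j}c_j.$$

When $c_j/r_{m_j}\ge1$, passing from $j$ to $j+1$ multiplies this quotient by a number in $[g_0,1]$. Otherwise the multiplier lies in $[1,g_1a^{-2T_1}]$. By induction,

$$g_0\le c_j/r_{m_j}\le g_1a^{-2T_1}\qquad\text{for all }j. \tag{2.14}$$

Put $\xi_j:=2\sum_{i\ge0}\epsilon_{j+i}3^{-i-1}$. Then $\xi_j\in[0,\frac13]$ if $\epsilon_j=0$, and $\xi_j\in[\frac23,1]$ if $\epsilon_j=1$. Moreover, $\xi_{j+1}=3\xi_j-2\epsilon_j$. Thus (2.10) gives
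$$F_A^{m_j/2}(\zeta(\xi_0))=c_j\,\zeta(\xi_j).$$

Let $\{u^n\}$ be the run provided by Lemma 2.4 for $z=\zeta(\xi_0)$. Its limit is $u^*=0$, and $c_j/\sqrt2\le\|u^{m_j}\|\le c_j$. For $m_j\le n\le m_{j+1}$, the monotonicity in (2.3) and the bounds (2.14) yield

$$\frac{g_0a^{2T_1}}{\sqrt2}\,r_n\le\frac{c_{j+1}}{\sqrt2}\le\|u^n-u^*\|\le c_j\le g_1a^{-4T_1}r_n.$$

This is (1.4), with a constant independent of the curve. □

## 3 Examples

The first example exhibits, on a single strongly convex problem, three kinds of convergence that cannot occur under the SSP with periodic step sizes. The second transfers them to an infinite-dimensional problem where the OSP holds but the $J$-BI and the SSP both fail.

**Example 3.1.** Apply Theorem 1.3 with $a=0.01$ and $b=\theta=0.99$. Fix the resulting problem and step sizes, so that only the initial point varies.

(i) For every $\lambda\in[0.01,0.99]$, the curve $r_n=\lambda^n$ gives a run with $\|u^n-u^*\|^{1/n}\to\lambda$. One finite-dimensional problem therefore has a whole interval of asymptotic rates.

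(ii) Let $\lambda\in(0.01,0.99)$ and $\alpha\in\mathbb R$. For large $m$, the sequence $r_n=\lambda^n(1+n/m)^\alpha$ is an $[a,b]$-curve. Hence some run has an error of exact order $n^\alpha\lambda^n$.

(iii) Let $r_{n+1}/r_n=0.01$ when $j!\le n<(j+1)!$ for some even $j$, and let $r_{n+1}/r_n=0.99$ otherwise. The corresponding run satisfies
$$\liminf_{n\to\infty}\|u^n-u^*\|^{1/n}=0.01,\qquad\limsup_{n\to\infty}\|u^n-u^*\|^{1/n}=0.99.$$
It converges Q-linearly by (1.3), but it has no asymptotic rate.

The supports in (iii) are not eventually periodic. Otherwise, by Lemma 2.1 and (2.1), the errors along an arithmetic progression would be the orbit of a vector under one matrix. The Jordan form and the monotonicity of the error would then force $\|u^n-u^*\|^{1/n}$ to converge.

**Example 3.2.** Keep $N$, $K$, $h$ and the step sizes of Example 3.1. Following the pattern of [14, Example 3.2], we append a repeated column. Define $\widetilde K:l^2\to l^2$ and $\widetilde h\in l^2$ by

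$$\widetilde Ku:=\Big(K(u_1,\dots,u_N)^T,\ \frac{u_{N+1}+u_{N+2}}2,\ u_{N+3},\ u_{N+4},\dots\Big),\qquad\widetilde h:=(h,3,0,0,\dots),$$

and take $\omega_k\equiv1$. Since $\|\widetilde K\|^2\le1.99$, the step sizes still satisfy (1.2). For $u^*:=e_{N+1}+e_{N+2}$, we have
$$-\widetilde K^*(\widetilde Ku^*-\widetilde h)=e_1+\dots+e_{N+2}.$$
Thus $u^*$ is a solution, and $J=\{1,\dots,N+2\}$.

The $J$-BI fails because two columns coincide, and the SSP fails because $u_1^*=0$. The OSP holds at $u^*$ with $I=\{1,\dots,N\}$.

Start Algorithm 1 at $(u^0,1,1,0,0,\dots)$, where $u^0\in\mathbb R^N$. The coordinates beyond the first $N$ never move, while the first $N$ follow the run of Example 3.1 from $u^0$. Hence every $[0.01,0.99]$-curve is, up to a fixed constant factor, the error sequence of a run converging to this $u^*$.
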